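\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Optimal Strategy in ``Guess Who?'' with Any Number of Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ``Guess Who?'' with uniformly distributed secrets, where a question may divide the remaining candidates into at most $d$ classes in any way. When the first player to isolate the opponent's secret wins, we find the exact value and an optimal move in every position, for every $d\geq2$. The case $d=2$ is a theorem of Nica. The trailing player has a unique optimal division, and the leading player can always play safely if and only if $d\leq5$. When a turn must be spent on a final guess, as in the official rules, we give an explicit formula for every $d$ that is within $8/\min(n,m)$ of the value for pool sizes $n$ and $m$. Under either rule, and even if the players have different values of $d$, the value has a log-periodic limit and balanced questions are nearly optimal while the pool is large.
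\end{abstract}

\section{Introduction}

In ``Guess Who?'' each of two players holds a secret character, and they question each other in turn. Every answer shrinks the asker's pool of candidates. Nica \cite{Nica} solved the game in which questions have two answers and the first player left with a single candidate wins. We call this the \emph{immediate-win rule}. O'Neill \cite{ONeill} later gave another analysis of the game with two answers. Cushing, Gipp, Levick, Rickinson and Stewart \cite{CGLRS} proved optimal strategies under the official rules, for questions with two answers and for questions with three. Here the number of answers is arbitrary. Our assumptions are those of \cite{Nica}, with $2$ replaced by an integer $d\geq2$:
\begin{itemize}
\item The secrets are independent and uniformly distributed, and both pool sizes are public.
\item A player may divide her pool in any way into at least two and at most $d$ nonempty classes. She is then told which class contains the secret.
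\end{itemize}
For example, $d=2^r$ is the game with up to $r$ yes/no questions per turn.

The solution involves a correction term that does not appear when $d=2$. Let $\rho(x)$ and $\delta(x)$ be the residues of $x$ and $-x$ modulo $d-1$, taken in $\{0,\ldots,d-2\}$. For integers $x\geq0$ and $y\geq1$ put
\begin{equation}\label{eq:e}
e(x,y)=\begin{cases}
\delta(x) & \text{if }x<d,\\
\min\{\delta(x),\ y(\rho(x)+1)+1\} & \text{if }x\geq d.
\end{cases}
\end{equation}

\begin{thm}[Exact solution for every $d$]\label{thm:Main}
Let $d\geq2$ and use the immediate-win rule. Suppose Player 1 is to move with $n\geq2$ candidates and Player 2 has $m\geq2$. Let $p^\star(n,m)$ be the probability that Player 1 wins under optimal play. Exactly one of the following holds, for exactly one integer $k\geq0$.
\begin{itemize}
\item Player 1 is in the weeds: $d^k<m\leq d^{k+1}<n$. Then
\begin{equation}\label{eq:weeds}
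p^\star(n,m)=\frac{d^{k+1}}{n}-\frac1{nm}\left(\frac{d^{2k+2}+d}{d+1}-e(m-d^k,\,n-d^{k+1})\right).
\end{equation}
A question is optimal if and only if it has $d-1$ classes of size $d^k$ and one class containing everyone else.

\item Player 1 has the upper hand: $d^k<n\leq d^{k+1}$ and $m>d^k$. Then
\begin{equation}\label{eq:upper}
p^\star(n,m)=1-\frac{d^k}{m}+\frac1{nm}\left(\frac{d^{2k+1}+d^2}{d+1}-e(n-d^k,\,m-d^k)\right).
\end{equation}
If $k=0$ she wins by dividing her pool into singletons. If $k\geq1$, write
\[
n-d^k=t\Delta+s,\qquad \Delta=d^k-d^{k-1},\qquad 0\leq t\leq d-1,\qquad 1\leq s\leq\Delta.
\]
An optimal question is obtained by forming $t$ large classes of size $d^k$ and $d-t$ small classes of size $d^{k-1}$, and adding the last $s$ candidates to a single class. They go to a large class if
\begin{equation}\label{eq:gamble}
t\geq1\quad\text{and}\quad(s+1)(m-d^k+1)<d-1,
\end{equation}
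and to a small class otherwise.
\end{itemize}
\end{thm}

For $d=2$ the function $e$ vanishes and we recover \cite[Theorem 1.1]{Nica}; see also Remark \ref{rem:binary}. Theorem \ref{thm:Main} is proved in Section \ref{sec:Proof}.

\subsection{Bold Plays by the Leader}

Bold play is a classical remedy for an unfavorable position \cite{DS}. In Nica's solution the trailing player is bold and the leader never needs to be. The second half of this principle depends on $d$.

A leader with $d^k<n\leq d^{k+1}$ can be sure of finishing in $k+1$ questions, and in no fewer. Call her question \emph{safe} if it keeps this guarantee, that is, if every class has size at most $d^k$. Condition \eqref{eq:gamble} cannot hold for $d\leq5$, so a safe question is then always optimal. For every $d\geq6$, no safe question is optimal at $(n,m)=(2d,d+1)$; see Remark \ref{rem:six}. For instance, when $d=6$ and $(n,m)=(12,7)$, the best safe question wins with probability $44/84$, while the division $7+1+1+1+1+1$ wins with probability $45/84$.

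The two terms in \eqref{eq:e} explain this. The number $\delta(n-1)$ is the number of unused leaves in a $d$-ary Huffman tree on $n$ symbols \cite{Huffman}. The leader can pay for these wasted leaves, or she can avoid them by overfilling one class. The second option is cheaper only when the opponent's pool is just above a power of $d$.

\subsection{Log Periodicity and the Final Guess}

Under the official rules a player must spend a turn naming the secret. We model this by the \emph{final-guess rule}: on each turn a player either asks a question or guesses, a right guess wins, and a wrong guess loses. One may also handicap the game by allowing Player $i$ up to $d_i$ answers. The log periodicity found in \cite{Nica} survives both changes. Call a question with $d_i$ classes, some possibly empty, \emph{balanced} if their sizes differ by at most one.

\begin{thm}\label{thm:Limit}
Let $d_1,d_2\geq2$ and use either rule. Let $p^\star(n,m)$ be the value for Player 1 on her turn.
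\begin{itemize}
\item There is a continuous function $P:(0,\infty)^2\to[0,1]$ with $P(d_1x,d_2y)=P(x,y)$ such that
\begin{equation}\label{eq:error}
-\frac8n\leq p^\star(n,m)-P(n,m)\leq\frac8m\qquad(n,m\geq2).
\end{equation}
The function $xyP(x,y)$ is concave in $x$ and convex in $y$. If $d_1=d_2=d$, then
\begin{equation}\label{eq:reflect}
P(dy,x)=1-P(x,y).
\end{equation}
\item Let $K\geq1$ be an integer. Suppose Player $i$ asks a balanced question whenever her pool exceeds $K$ and her opponent's exceeds $1$, and plays optimally at all other times. Against any opponent, her winning probability is at least her value minus $8d_i/K$.
\end{itemize}
\end{thm}

Bold moves can therefore be postponed to the endgame at little cost. For the final-guess rule with $d_1=d_2$ we can compute the limit.

\begin{thm}\label{thm:Official}
Let $d_1=d_2=d\geq2$ and use the final-guess rule. The function $P$ in \eqref{eq:error} satisfies
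\begin{equation}\label{eq:official}
xyP(x,y)=\begin{cases}
(d+1)y-d & \text{on }R_1=[2d+1,\infty)\times[1,d],\\
1+(y-1)(x+d^2-d-1)/d & \text{on }R_2=[d+1,2d+1]\times[1,d+1],\\
d^2+(x-d)(y-d) & \text{on }R_3=[2d+1,d^2+d]\times[d,d+1].
\end{cases}
\end{equation}
Together with \eqref{eq:reflect}, this determines $P$ on the whole quadrant.
\end{thm}

The effect of the final guess does not fade for large pools. On $R_1$ the limit of \eqref{eq:weeds} is $(dy-d^2/(d+1))/(xy)$. So in the limit the final guess multiplies the chances of a player this far behind by $(d+1)/d$.

Theorem \ref{thm:Official} is asymptotic. It covers every $d$, but it does not replace the exactly optimal moves found in \cite{CGLRS} for $d=2,3$. For $d_1\neq d_2$ we prove that $P$ exists but give no formula for it.

\section{The Model}

\begin{defn}
Fix $d_1,d_2\geq2$, and write $i'=3-i$ for the opponent of Player $i$. A \textbf{question} for Player $i$ with a pool of size $n\geq2$ is a tuple $(n_1,\ldots,n_{d_i})$ of nonnegative integers with sum $n$, at least two of which are positive. Her pool size becomes $n_j$ with probability $n_j/n$, independently of the past, and the turn passes. The game ends according to the immediate-win rule or the final-guess rule.
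\end{defn}

Each question reduces a pool, so the game is finite. Values and optimal strategies exist by backward induction.

\begin{defn}
Let $p_i(n,m)$ be the value for Player $i$ when she is to move with pool size $n$ against pool size $m$. Thus $p^\star=p_1$. Put
\[
W_i(n,m)=nm\,p_i(n,m),\qquad L_i(n,m)=nm-W_i(n,m).
\]
These count the pairs of secrets for which the mover wins and loses. Both are $0$ if $n=0$ or $m=0$. For $m\geq1$ we have $W_i(1,m)=m$ under the final-guess rule, and we adopt this as a convention under the other rule. When $d_1=d_2$ we omit the subscript.
\end{defn}

The next proposition extends the recurrence used in \cite{Nica}.

\begin{prop}\label{prop:Rec}
For $n\geq2$, the number $W_i(n,1)$ is $0$ under the immediate-win rule and $1$ under the final-guess rule. Under both rules, for $n,m\geq2$,
\begin{equation}\label{eq:rec}
W_i(n,m)=\max\sum_jL_{i'}(m,n_j),\qquad L_i(n,m)=\min\sum_jW_{i'}(m,n_j),
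\end{equation}
where the maximum and minimum range over the questions of Player $i$.
\end{prop}

\begin{proof}
A question wins with probability $\sum_j(n_j/n)(1-p_{i'}(m,n_j))$, summed over the nonempty classes. Multiplying by $nm$ gives the first sum, and subtracting from $nm$ gives the second. This settles the immediate-win rule.

Under the final-guess rule, a guess wins $m$ pairs. If $m=1$, any question loses to the opponent's guess, so $W_i(n,1)=1$. If $m\geq2$ and $b\geq1$, then $L_{i'}(m,b)\geq m-1$. Indeed, if the opponent guesses he loses $b(m-1)$ pairs, and if he asks, Player $i$ can guess next and win $m$ pairs. Hence every question wins at least $2(m-1)\geq m$ pairs, and guessing is unnecessary when $n,m\geq2$.
\end{proof}

\section{The Continuous Limit}

Values that are concave in one player's state and convex in the other's are familiar from games with incomplete information and from splitting games \cite{AM,Laraki}. Here the pools are integers and the number of classes is limited, so we can only expect these properties up to an error. We bound that error by the one-dimensional form of the Shapley--Folkman argument \cite{Starr}.

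\subsection{Proof of Theorem \ref{thm:Limit}}

\begin{defn}
A function $f$ on $\{0,1,2,\ldots\}$ is \textbf{$\varepsilon$-concave} if some concave function $g$ on $[0,\infty)$ satisfies $g-\varepsilon\leq f\leq g$ at the integers.
\end{defn}

We may take $g$ to be the least concave majorant of $f$. It is linear between consecutive integers, and it agrees with $f$ at $0$ and wherever its slope changes. The errors $\varepsilon$ add under sums, and a finite minimum of $\varepsilon$-concave functions is $\varepsilon$-concave.

\begin{lem}\label{lem:Concave}
For $m\geq1$, the function $n\mapsto W_i(n,m)$ is $(4m-3)$-concave. For $m\geq2$, the function $n\mapsto L_{i'}(m,n)$ is $(4m-5)$-concave.
\end{lem}

\begin{proof}
We use induction on $m$. The case $m=1$ holds because $0\leq W_i(n,1)\leq1$. Let $m\geq2$, write $d=d_i$, and put
\[
f(n)=L_{i'}(m,n),\qquad \hat f(n)=\min\sum_jW_i(n,m_j),
\]
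where the minimum is over the opponent's questions $(m_j)$. Such a question has at least two nonempty classes, all smaller than $m$. So $\hat f$ is $(4m-6)$-concave by induction. By Proposition \ref{prop:Rec}, $f=\hat f$ except at $n=1$, where $\hat f(1)=m$ and $m-1\leq f(1)\leq m$. Thus $f$ is $\varepsilon$-concave with $\varepsilon=4m-5$.

Let $g$ be the least concave majorant of $f$, and let $\lambda$ be its slope on $[0,1]$. Since $f(0)=0$ and $f(n)\leq mn$, we have $m-1\leq f(1)\leq\lambda\leq m$. As $\varepsilon+2=4m-3$, it suffices to show that
\begin{equation}\label{eq:SF}
d\,g(n/d)-\varepsilon-1\leq W_i(n,m)\leq d\,g(n/d)+1\qquad(n\geq0).
\end{equation}
This is trivial for $n=0$, and it holds for $n=1$ because $d\,g(1/d)=\lambda$. For $n\geq2$, the recurrence and the concavity of $g$ give
\begin{equation}\label{eq:Jensen}
W_i(n,m)=\max\sum_jf(n_j)\leq d\,g(n/d).
\end{equation}

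For the lower bound, take a maximal interval of linearity of $g$ containing $n/d$, with endpoints $u<v\leq\infty$. Start with $d$ integers equal to $u$ and raise them one after another, none beyond $v$, until their sum is $n$. All but at most one of the resulting $n_j$ are endpoints of the interval, where $f=g$. Hence $\sum_jf(n_j)\geq d\,g(n/d)-\varepsilon$. If two of the $n_j$ are positive, they form a question and we are done. Otherwise $u=0$ and $n\leq v$, so $g(x)=\lambda x$ on $[0,n]$. In that case the question $(1,n-1,0,\ldots,0)$ yields at least
\[
(\lambda-1)+\lambda(n-1)-\varepsilon=d\,g(n/d)-\varepsilon-1.\qedhere
\]
\end{proof}

Extend $W_i$ and $L_i$ to real arguments by bilinear interpolation on unit squares, and put $p_i(x,y)=W_i(x,y)/(xy)$. We still have $W_i+L_i=xy$ and $0\leq p_i\leq1$.

\begin{proof}[Proof of Theorem \ref{thm:Limit}]
For $n,m\geq2$, the balanced question wins exactly $d_iL_{i'}(m,n/d_i)$ pairs. By \eqref{eq:Jensen} and Lemma \ref{lem:Concave},
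\begin{equation}\label{eq:balanced}
0\leq W_i(n,m)-d_iL_{i'}(m,n/d_i)\leq4d_im.
\end{equation}
Every term is bilinear in $(n,m)$ on each unit square, so this holds for all real $n,m\geq2$. Taking $(n,m)=(d_ix,y)$ and dividing by $d_ixy$ gives
\begin{equation}\label{eq:step}
0\leq p_i(d_ix,y)+p_{i'}(y,x)-1\leq4/x\qquad(x,y\geq2).
\end{equation}
Apply this with $i=1$ at $(x,d_2y)$ and with $i=2$ at $(y,x)$, and subtract:
\[
-4/y\leq p_1(d_1x,d_2y)-p_1(x,y)\leq4/x.
\]
These errors are summable along the sequence $(d_1^kx,d_2^ky)$. Therefore
\[
P(x,y)=\lim_{k\to\infty}p_1(d_1^kx,d_2^ky)
\]
exists locally uniformly on $(0,\infty)^2$. It is continuous and scale invariant, and summing the two geometric series gives \eqref{eq:error}. When $d_1=d_2$, passing to the limit in \eqref{eq:step} gives \eqref{eq:reflect}.

By Lemma \ref{lem:Concave} and interpolation, $W_1(\cdot,y)$ is uniformly within $4y$ of a concave function for $y\geq2$. Likewise $W_1(x,\cdot)$ is uniformly within $4x$ of a convex function for $x\geq2$. These errors vanish in the limit
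\[
xyP(x,y)=\lim_{k\to\infty}(d_1d_2)^{-k}W_1(d_1^kx,d_2^ky),
\]
which proves the first part.

For the second part, follow the value for Player $i$ of the current position. By \eqref{eq:balanced}, a balanced question from a pool of size $n$ lowers its conditional expectation by at most $4d_i/n$. Her optimal moves and her opponent's moves do not lower it. Each balanced question at least halves $n-1$, and the prescribed ones are asked when $n-1\geq K$. So along every play the sum of these bounds is at most $8d_i/K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Official}}

In this subsection $d_1=d_2=d$ and the final-guess rule is in force. Put $U(x,y)=xyP(x,y)$. By Theorem \ref{thm:Limit},
\begin{equation}\label{eq:U}
U(dx,dy)=d^2U(x,y),\qquad U(x,y)=xy-\tfrac1dU(dy,x).
\end{equation}
We bound $U$ from above using three small pool sizes. The second identity then turns upper bounds into lower bounds.

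\begin{lem}\label{lem:Lift}
Let $v\geq1$ be an integer and let $f$ be concave on $[0,\infty)$. If $W(m,v)\leq f(m)$ for all integers $m\geq0$, then $U(x,v)\leq f(x)$ for all $x>0$.
\end{lem}

\begin{proof}
First, $L(dv,m)\leq dW(m,v)\leq df(m)$ for all $m\geq0$. For $m\geq2$ this comes from the balanced question, and for $m\leq1$ it follows from $L(dv,m)\leq dvm=dW(m,v)$. By \eqref{eq:rec} and concavity,
\[
W(m,dv)\leq d^2f(m/d)
\]
for $m\geq2$. This also holds for $m=0,1$, since $f(0)\geq0$ and $f(1)\geq v$ imply $f(1/d)\geq v/d$. So the hypothesis passes from $v$ and $f$ to $dv$ and $d^2f(\cdot/d)$. Iterating and interpolating, $W(d^kx,d^kv)\leq d^{2k}f(x)$ for all $k$. Divide by $d^{2k}$ and let $k\to\infty$.
\end{proof}

\begin{lem}\label{lem:Three}
For all $x>0$,
\[
U(x,1)\leq1,\qquad U(x,d+1)\leq x+d^2-d,\qquad U(x,2d+1)\leq dx+d^2.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:Lift}, it suffices to prove these bounds for $W$ at integers $x=m\geq0$. The first is part of Proposition \ref{prop:Rec}. The other two hold at $m=0,1$ because $d\geq2$.

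For $m\geq2$ we use the following consequence of \eqref{eq:rec}: if $L(v,m)\leq\alpha m+\gamma$ for all $m\geq0$, then $W(m,v)\leq\alpha m+d\gamma$ for all $m\geq2$. Each bound on $L$ below holds at $m=0,1$, since $L(v,0)=0$ and $L(v,1)=v-1$. For $m\geq2$ it comes from the stated question.
\begin{itemize}
\item Two singletons give $L(2,m)\leq m$. Hence $W(m,2)\leq m$.
\item For $3\leq v\leq d+1$, one pair and $v-2$ singletons give $L(v,m)\leq m+v-2$. Hence $W(m,3)\leq m+d$ and $W(m,d+1)\leq m+d^2-d$.
\item One triple and $d-1$ pairs give $L(2d+1,m)\leq dm+d$. Hence $W(m,2d+1)\leq dm+d^2$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Official}]
By scaling, Lemma \ref{lem:Three} also gives
\[
U(x,d)\leq d^2,\qquad U(x,d^2+d)\leq dx+d^4-d^3.
\]
Since $U$ is convex in $y$, we may interpolate linearly between any two of these five bounds. On the intervals $[1,d]$, $[1,d+1]$ and $[d,d+1]$ this gives, as upper bounds for $U$, the three expressions in \eqref{eq:official}.

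For the lower bounds, observe that for every $s>0$,
\[
U(s,t)\leq\begin{cases}
ds+d^2+s(t-2d-1) & \text{if }t\geq2d+1,\\
s+d^2-d+(t-d-1)\big((d-1)s+d\big)/d & \text{if }d+1\leq t\leq2d+1,\\
ds+d^2+d^2(t-2d-1) & \text{if }2d+1\leq t\leq d^2+d.
\end{cases}
\]
The last two bounds are again interpolations. The first holds because $t\mapsto U(s,t)-st$ is convex and nonpositive on $(0,\infty)$, and hence nonincreasing. Put $(s,t)=(dy,x)$ and use \eqref{eq:U}. On $R_1$, $R_2$ and $R_3$ respectively, $U(x,y)$ is at least
\begin{align*}
xy-dy-d-y(x-2d-1)&=(d+1)y-d,\\
xy-y-d+1-(x-d-1)\big((d-1)y+1\big)/d&=1+(y-1)(x+d^2-d-1)/d,\\
xy-dy-d-d(x-2d-1)&=d^2+(x-d)(y-d).
\end{align*}
This proves \eqref{eq:official}.

Let $\tau(x,y)=(dy,x)$, so that $\tau^2$ is multiplication by $d$. It remains to check that the sets $\tau^jR_1$, $\tau^jR_2$, $\tau^jR_3$, for $j\in\mathbb Z$, cover the quadrant. By scaling, assume $d+1\leq x\leq d^2+d$.
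\begin{itemize}
\item If $y\leq1$, then $(x,y)\in\tau^{-2j}R_1$ for some $j\geq1$.
\item If $1\leq y\leq d+1$, then $(x,y)\in R_1\cup R_2\cup R_3$.
\item If $d+1\leq y\leq2d+1$, then $(x,y)\in\tau R_2$.
\item If $y\geq2d+1$ and $x\leq d^2$, then $(x,y)\in\tau R_1$.
\item If $y\geq2d+1$ and $x\geq d^2$, then $(x,y)$ lies in $\tau R_3$ for $y\leq d^2+d$, in $\tau^3R_2$ for $d^2+d\leq y\leq2d^2+d$, and in $\tau^3R_1$ for larger $y$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem \ref{thm:Main}}\label{sec:Proof}

We return to the immediate-win rule with $d_1=d_2=d$. As in \cite{Nica}, we show that the proposed value satisfies the recurrence. Nica treats one case by writing a convex function as a maximum of lines. We use the analogous lines throughout, and charge each class for its distance above one of them. For $j\geq0$ define
\[
c_j=\frac{d^{2j+1}-d}{d+1},\qquad \ell_j(b)=c_j+d^j(b-d^j).
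\]
Then $\ell_0(b)=b-1$, and $c_{j+1}-c_j=d^{2j+1}(d-1)$ gives
\begin{equation}\label{eq:lines}
\ell_{j+1}(b)-\ell_j(b)=(d^{j+1}-d^j)(b-d^j).
\end{equation}
For $n,m\geq2$, let $w(n,m)$ be $nm$ times the right side of \eqref{eq:weeds} or \eqref{eq:upper}, whichever applies. Put $w(n,0)=w(n,1)=0$. In terms of the lines, the two formulas read
\begin{align}
w(m,b)&=\ell_{h+1}(b)+e(b-d^h,m-d^{h+1}) &&\text{if }d^h<b\leq d^{h+1}<m,\label{eq:wW}\\
w(m,b)&=\ell_h(b)+ay+d-e(y,a) &&\text{if }m=d^h+y\leq d^{h+1},\ b=d^h+a,\ a,y\geq1.\label{eq:wU}
\end{align}
Note that $0\leq e(x,y)\leq\delta(x)\leq d-2$. Also $e(x,y)$ is nondecreasing in $y$, and it is independent of $y$ if $x<d$.

\begin{lem}\label{lem:Sub}
For $x,x'\geq0$ and $y\geq1$, we have $e(x+x',y)\leq e(x,y)+e(x',y)$.
\end{lem}

\begin{proof}
If $e(x,y)=\delta(x)$ and $e(x',y)=\delta(x')$, use $\delta(x+x')\leq\delta(x)+\delta(x')$. Otherwise we may assume that $x\geq d$ and $e(x,y)=y(\rho(x)+1)+1$. Then $x+x'\geq d$, so both terms of the minimum in \eqref{eq:e} bound $e(x+x',y)$.

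If also $e(x',y)=y(\rho(x')+1)+1$, use $\rho(x+x')\leq\rho(x)+\rho(x')$. If instead $e(x',y)=\delta(x')$, note that $x+x'\equiv\rho(x)-\delta(x')$ modulo $d-1$. When $\delta(x')\leq\rho(x)$, this gives $\rho(x+x')\leq\rho(x)$, and so $e(x+x',y)\leq e(x,y)$. When $\delta(x')>\rho(x)$, it gives $\delta(x+x')\leq\delta(x')$, and so $e(x+x',y)\leq e(x',y)$.
\end{proof}

\begin{lem}\label{lem:Above}
If $m>d^j$, then $w(m,b)\geq\ell_j(b)$ for all integers $b\geq0$.
\end{lem}

\begin{proof}
We use \eqref{eq:lines} in each case. If $b\leq1$, then $\ell_j(b)\leq\ell_0(b)\leq0$. In case \eqref{eq:wW}, $\ell_{h+1}(b)$ is the largest of all the $\ell_j(b)$. In case \eqref{eq:wU}, we have $j\leq h$ and $b>d^h$, so $\ell_j(b)\leq\ell_h(b)\leq w(m,b)$.
\end{proof}

Now fix $k\geq0$ and an opposing pool $m=d^k+y$ with $y\geq1$. The \textbf{charge} of a class of size $b$ is
\[
\sigma(b)=w(m,b)-\ell_k(b).
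\]
It is nonnegative by Lemma \ref{lem:Above}. For every question $(n_1,\ldots,n_d)$ on a pool of size $n$, empty classes included,
\begin{equation}\label{eq:total}
\sum_jw(m,n_j)=d^kn-c_k-d+\sum_j\sigma(n_j).
\end{equation}
So we must minimize the total charge.

\begin{lem}\label{lem:Charge}
The charges have the following properties.
\begin{enumerate}
\item[(a)] $\sigma(d^k)=0$. If $k\geq1$ and $d^{k-1}\leq b\leq d^k$, then $\sigma(b)=e(b-d^{k-1},y)$.
\item[(b)] If $m\leq d^{k+1}$ and $a\geq1$, then $\sigma(d^k+a)=ay+d-e(y,a)$.
\item[(c)] $\sigma(b)\geq d-1$ if $k\geq1$ and $b<d^{k-1}$, and also if $m>d^{k+1}$ and $b>d^k$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\leq j\leq k$ we have $w(m,d^j)=c_j$. This is the definition if $j=0$. Otherwise it follows from \eqref{eq:wW}, because $d-1$ divides $d^j-d^{j-1}$. Since $\ell_k(d^k)=c_k$, and $\ell_k(d^{k-1})=c_{k-1}$ for $k\geq1$, this gives (a) at the endpoints. The rest of (a) is \eqref{eq:wW}, and (b) is \eqref{eq:wU}. For (c), apply Lemma \ref{lem:Above} with $j=k-1$ or $j=k+1$ respectively, and then use \eqref{eq:lines}.
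\end{proof}

\begin{lem}[In the weeds]\label{lem:Weeds}
Suppose $m\leq d^{k+1}$ and $n=d^{k+1}+z$ with $z\geq1$. The least total charge is $yz+d-e(y,z)$. Up to order, it is attained only by $(d^k,\ldots,d^k,d^k+z)$.
\end{lem}

\begin{proof}
This question has the stated charge by Lemma \ref{lem:Charge}. In an arbitrary question, let the classes larger than $d^k$ have sizes $d^k+a_1,\ldots,d^k+a_r$. Then $r\geq1$ and $A=a_1+\cdots+a_r\geq z$. Since charges are nonnegative and $d-e\geq2$, part (b) gives
\[
\sum_j\sigma(n_j)\geq Ay+d-e(y,a_1)+2(r-1).
\]

\underline{Case I:} $A>z$ and $y\geq d$. The right side is at least $yz+d+2$, which is strictly more than the stated charge.

\underline{Case II:} $A=z$ or $y<d$. Either $a_1\leq z$ or $e(y,\cdot)$ is constant, so $e(y,a_1)\leq e(y,z)$. The right side is therefore at least $yz+d-e(y,z)$, with equality only if $A=z$ and $r=1$. In that event the other $d-1$ classes have size at most $d^k$ and total size $(d-1)d^k$, so each has size $d^k$.
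\end{proof}

\begin{lem}[The upper hand]\label{lem:Upper}
Suppose $k\geq1$ and $n=d^k+x\leq d^{k+1}$ with $x\geq1$. The least total charge is $e(x,y)$, and the question in Theorem \ref{thm:Main} attains it.
\end{lem}

\begin{proof}
We first prove the lower bound. Since $e(x,y)\leq d-2$, we need only consider questions in which every class has charge at most $d-2$. By Lemma \ref{lem:Charge}(c), the numbers $x_j=n_j-d^{k-1}$ are then nonnegative. Their sum is $x$. By Lemma \ref{lem:Sub}, it is enough to show that $\sigma(n_j)\geq e(x_j,y)$ for each $j$.

If $n_j\leq d^k$, this is part (a). Suppose $n_j=d^k+a$ with $a\geq1$. Part (c) forces $m\leq d^{k+1}$, and then part (b) gives $ay\leq e(y,a)-2\leq d-4$. In particular $a,y\leq d-4$, so $e(y,a)=\delta(y)=d-1-y$ and
\[
\sigma(n_j)=y(a+1)+1.
\]
Since $\Delta$ is a positive multiple of $d-1$, we have $x_j=\Delta+a\geq d$ and $\rho(x_j)=a$. Thus $\sigma(n_j)\geq e(x_j,y)$ by \eqref{eq:e}.

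Now consider the question in the theorem, where $x=t\Delta+s\equiv s\pmod{d-1}$. Classes of size $d^{k-1}$ or $d^k$ have charge $0$, so only the enlarged class contributes. We use the equivalence
\begin{equation}\label{eq:equiv}
(s+1)(y+1)<d-1\iff y(s+1)+1<d-1-s.
\end{equation}

\underline{Case I:} \eqref{eq:gamble} holds. Then $s,y<d-1$, so $m\leq d^{k+1}$, and part (b) gives $\sigma(d^k+s)=y(s+1)+1$. Moreover $x\geq d$, $\rho(x)=s$ and $\delta(x)=d-1-s$. By \eqref{eq:equiv}, the charge equals $e(x,y)$.

\underline{Case II:} \eqref{eq:gamble} fails. The charge is $e(s,y)$ by part (a). This equals $e(x,y)$ if $t=0$ or $s\geq d$, and both vanish if $s=d-1$. In the remaining case $t\geq1$ and $s<d-1$. Both sides of \eqref{eq:equiv} are then false, so $e(x,y)=d-1-s=e(s,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
We claim that for all $n,m\geq2$,
\begin{equation}\label{eq:wrec}
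nm-w(n,m)=\min\sum_jw(m,n_j),
\end{equation}
with the minimum attained by the stated questions. In the notation of the last two lemmas, formulas \eqref{eq:weeds} and \eqref{eq:upper} rearrange to
\[
nm-w(n,m)=d^kn-c_k-d+\begin{cases}
yz+d-e(y,z) & \text{in the weeds},\\
e(x,y) & \text{with the upper hand}.
\end{cases}
\]
The claim now follows from \eqref{eq:total} and Lemmas \ref{lem:Weeds} and \ref{lem:Upper}, except for the upper hand with $k=0$. There $2\leq n\leq d$ and $e(n-1,y)=d-n$, so the left side of \eqref{eq:wrec} is $0$. So is the right side: singletons give $0$, and $w(m,b)\geq b-1\geq0$ for $b\geq1$ by Lemma \ref{lem:Above}.

Thus $w$ and $W$ satisfy the same recurrence, and they agree when the second argument is $0$ or $1$. Every class has $n_j<n$, so induction on $n+m$ gives $W(n,m)=w(n,m)$ for all $n,m\geq2$. The optimal questions are therefore exactly the minimizers in \eqref{eq:wrec}. Uniqueness in the weeds follows from Lemma \ref{lem:Weeds}.
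\end{proof}

\begin{rem}\label{rem:binary}
When $d=2$ and $k\geq1$, every class with size in $[2^{k-1},2^k]$ has charge $0$. So Nica's division into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ is also optimal with the upper hand.
\end{rem}

\begin{rem}\label{rem:six}
At $(n,m)=(2d,d+1)$ we have $k=1$, $x=d$ and $y=1$. For $d\geq6$ the least total charge is $e(d,1)=3$. A safe question with an empty class has total charge at least $d-1$. Any other safe question has total charge $\sum_j\delta(n_j-1)\geq\delta(d)=d-2>3$. So no safe question is optimal in this position.
\end{rem}

\begin{thebibliography}{9}

\bibitem{AM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.

\bibitem{CGLRS} D. Cushing, S. Gipp, E. Levick, E. Rickinson and D. I. Stewart, Optimal play in `Guess Who?', arXiv:2508.00799 (2025; version 4, 2026).

\bibitem{DS} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}, McGraw-Hill, 1965.

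\bibitem{Huffman} D. A. Huffman, A method for the construction of minimum-redundancy codes, \emph{Proc. IRE} 40 (1952), 1098--1101.

\bibitem{Laraki} R. Laraki, The splitting game and applications, \emph{Internat. J. Game Theory} 30 (2001), 359--376.

\bibitem{Nica} M. Nica, Optimal strategy in ``Guess Who?'': beyond binary search, \emph{Probab. Engrg. Inform. Sci.} 30 (2016); arXiv:1509.03327.

\bibitem{ONeill} B. O'Neill, Optimal guessing in `Guess Who', \emph{PLoS ONE} 16(3) (2021), e0247361.

\bibitem{Starr} R. M. Starr, Quasi-equilibria in markets with non-convex preferences, \emph{Econometrica} 37 (1969), 25--38.

\end{thebibliography}
\end{document}
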